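# A DIRECT-SUM LOWER BOUND FOR A KERNEL-BASED SEMIDEFINITE PROGRAMMING METHOD WITH EXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounibane, Guemmaz and Djeffal introduced a kernel function with a parameter $p\ge2$. For fixed $p$, their large-update method needs $O(n^{(p+2)/(2p+2)})$ inner iterations per barrier update. On their test problem of variable size, which is a direct sum of small problems, the reported counts do not grow with $n$. We ask how far the bound can be improved on direct sums. We adjoin to that test problem one independent problem of bounded order, with data depending on $n$, and start on the central path. For exact line search, fixed $p$, fixed update parameter $\theta$ and threshold $\tau=1$, each part alone needs $O(1)$ iterations per update, but the sum needs $\Theta(n^{p/(2p+2)})$ in the first update. For fixed $\theta\ge0.99$ and $\tau=n$, a summand of order six forces $\Omega(n^{1/6})$ iterations when $p=2$, and $\Omega(\sqrt{n/\log n})$ when $p=\lceil\log n\rceil$. The last bound matches the upper bound for general problems up to logarithmic factors. On the same instances, a constant step size needs at most polylogarithmically many iterations per update.

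**Keywords:** semidefinite programming; primal-dual interior-point methods; kernel function; exact line search; lower bound.

**2010 AMS Subject Classification:** 90C22, 90C51.

## 1. Introduction

Consider the semidefinite optimization (SDO) problem

$$(P)\qquad \min\{C\bullet X:\ A_i\bullet X=b_i \text{ for all } i,\ X\succeq0\}$$

and its dual

$$(D)\qquad \max\Big\{b^Ty:\ \sum_i y_iA_i+S=C,\ S\succeq0\Big\},$$

where all matrices are real and symmetric of order $n$.

Kernel-based interior-point methods were developed in [2, 3, 4]. Bounibane, Guemmaz and Djeffal [1] use the kernel

$$\psi(t)=(p+2)t^2-(p+3)t-\log t+t^{-p},\qquad p\ge2. \tag{1}$$

Throughout, we write

$$q=\frac p{p+2},\qquad \nu=\frac p{2p+2},\qquad\text{so that}\qquad q(1-\nu)=\nu .$$

The analysis in [1] gives $O(p^2n^{1-\nu})$ inner iterations per large update. It covers every step that decreases the barrier function at least as much as the default step, and in particular exact line search.

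The experiments in [1] suggest that much more might hold for problems made of small independent parts. Example 4.16 of [1] is a direct sum of problems of order two. With $p=2$ and threshold $\tau=n$, at most four iterations are reported for $20\le n\le300$. The summands of a direct sum share no constraint, and each keeps its own central path. One might therefore expect a bound in terms of the largest summand.

We show that no such bound holds for exact line search. We add one summand of bounded order to Example 4.16, with data depending on $n$, $p$ and the update parameter $\theta$. For fixed $\theta$, large even $n$ and the start $X=S=E$, the first update takes the following numbers of inner iterations.

- For fixed $p$, any $\theta\in(0,1)$ and $1\le\tau\le cn^q$ with $c=c(p,\theta)>0$, it takes $\Theta(n^\nu)$ (Theorem 4.3). The exponent is $\frac12-\frac1{2p+2}$, against $\frac12+\frac1{2p+2}$ in the upper bound.
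- For $\theta\ge0.99$ and $1\le\tau\le n$, it takes $\Omega(p^{-1/2}n^{q^2\nu})$ uniformly in $p$, and $\Omega(n^{q\nu})$ for fixed $p$ (Theorem 4.4).

The upper bound is best for $p$ of order $\log n$. For that choice it is therefore sharp up to logarithmic factors, even when all summands have order at most six (Corollary 4.5). The loss is caused by the line search: on summands of order at most $d$, a constant step needs only $O(pd\log(2pn/\tau))$ iterations per update (Theorem 4.6).

The closest earlier results known to us are the lower bounds of Todd and Ye [5] for long-step primal-dual methods and of Powell [6] for Karmarkar's algorithm. Deza, Nematollahi and Terlaky [7] slow down path following by repeating redundant constraints, and Allamigeon et al. [8] construct central paths with exponentially many turns. All of these use a growing number of coupled constraints. We borrow from [7] the idea of gaining weight by repetition. Here, however, the added constraints involve separate variables and leave the central path of the small problem unchanged. We know of no earlier polynomial lower bound for exact line search on direct sums of problems of bounded order.

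Section 2 recalls the algorithm. Section 3 gives the properties of the kernel and constructs the example. Section 4 contains the iteration bounds, and Section 5 concludes.

We write $E$ for an identity matrix and $\|\cdot\|$ for the Frobenius norm. The parameter $\theta$ is always fixed, and $R=1/(1-\theta)$. Asymptotic notation refers to $n\to\infty$. It is uniform in $p$ unless $p$ is said to be fixed.

## 2. Preliminaries

### 2.1. The search direction and the algorithm

Let $\mathcal L=\{Y: A_i\bullet Y=0\text{ for all }i\}$. For a strictly feasible pair $(X,S)$, the Nesterov–Todd scaling [9] is the matrix $P\succ0$ with $PSP=X$. Given $\mu>0$, put

$$D=P^{1/2},\qquad V=\frac{D^{-1}XD^{-1}}{\sqrt\mu},\qquad \Psi=\operatorname{tr}\psi(V),\qquad \delta=\tfrac12\|\psi'(V)\| .$$

The matrices $V^2$ and $XS/\mu$ have the same eigenvalues. The search direction is the unique solution of

$$\Delta X\in\mathcal L,\qquad \Delta S\in\mathcal L^\perp,\qquad \Delta X+P\Delta SP=-\sqrt\mu\,D\psi'(V)D. \tag{2}$$

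The scaled directions $D_X=D^{-1}\Delta XD^{-1}/\sqrt\mu$ and $D_S=D\Delta SD/\sqrt\mu$ are orthogonal, and their sum is $-\psi'(V)$.

**Algorithm 1** ([1]). The input consists of $\tau\ge1$, $\theta\in(0,1)$ and $\varepsilon\in(0,1]$.

1. Set $X=S=E$ and $\mu=1$.
2. While $n\mu\ge\varepsilon$:
   - Replace $\mu$ by $(1-\theta)\mu$ (an *update*).
   - While $\Psi\ge\tau$, solve (2), choose $\alpha>0$ and add $\alpha(\Delta X,\Delta S)$ to $(X,S)$ (an *inner iteration*).

*Exact line search* chooses $\alpha$ to minimize $\Psi$ subject to $X,S\succ0$. A minimizer exists because $\Psi$ has compact level sets in the set of strictly feasible pairs.

The method is invariant under congruences $(X,S)\mapsto(BXB^T,B^{-T}SB^{-1})$. Hence any start with $X^0S^0=E$ is equivalent to the start $X=S=E$, by taking $B=(X^0)^{-1/2}$.

**Lemma 2.1** ([1], Lemmas 3.3, 4.1, 4.3, 4.4 and the proof of Lemma 4.10).

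a) *$\psi(t)\ge(p+2)(t-1)^2$ and $\delta^2\ge(p+2)\Psi$.*

b) *If $\Psi\le n$ before an update, then $\Psi=O(pn)$ after it.*

c) *If $2\alpha\delta<\lambda_{\min}(V)$, the step is strictly feasible, and the new value of $\Psi$ is at most*
$$\Psi-2\alpha\delta^2+\alpha^2\delta^2\,\psi''(\lambda_{\min}(V)-2\alpha\delta).$$

d) *If $\Psi\ge1$, the default step decreases $\Psi$ by at least $((p+2)\Psi)^\nu/(25(p+1)^2)$.*

By d), exact line search started at a value $\Psi_0\ge1$ ends the inner loop within $O(p^{2-\nu}\Psi_0^{1-\nu})$ steps. For $\tau\le n$, the number of inner iterations per update is therefore

$$O(p^2n^{1-\nu}). \tag{3}$$

The final bound in [1] displays a smaller power of $p$. We use (3) because the last line of the proof of [1, Lemma 4.10] drops a factor $p+1$.

### 2.2. Direct sums

The *direct sum* of SDO problems has a block diagonal cost matrix, and each constraint acts on the block of one summand. At a block diagonal pair, the directions of the summands together solve (2). Thus the iterates stay block diagonal, and the summands interact only through $\alpha$ and the stopping tests.

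Example 4.16 of [1] is the following problem of order $2m$:

$$\mathcal Q_m:\qquad\min\{\operatorname{tr}X:\ X_{kk}+X_{m+k,m+k}=2\ \ (1\le k\le m),\ X\succeq0\}.$$

After a permutation, it is a direct sum of $m$ problems of order two. The pair $X=S=E$ is feasible. At $X=E$ and $S=\mu uE$, the solution of (2) is

$$\Delta X=0,\qquad \Delta S=-\mu\sqrt u\,\psi'(\sqrt u)\,E. \tag{4}$$

On $\mathcal Q_m$ alone, exact line search therefore reaches the center $u=1$ in one step.

## 3. Properties of the Kernel Function and of the Example

### 3.1. Kernel function properties

We work with the eigenvalues of $V^2$. For $w>0$, define

$$\varphi(w)=\frac{\psi(\sqrt w)}{p+2},\qquad h(w)=\frac{(p+3)\sqrt w+1+pw^{-p/2}}{2(p+2)},\qquad G(w)=h(w)-w .$$

Differentiating (1) gives

$$\varphi'(w)=1-\frac{h(w)}w,\qquad G(w)=-w\varphi'(w)=-\frac{\sqrt w\,\psi'(\sqrt w)}{2(p+2)} .$$

We call $s=2(p+2)\alpha$ the *length* of a step. A sum of lengths is called *time*.

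**Lemma 3.1.**

a) *$\varphi''>0$, $\varphi'<1$, $\varphi'(1)=0$ and $h(w)\ge\sqrt w/2$.*

b) *If $w\ge1$, then $h(w)\le\sqrt w$ and $\varphi'(w)\ge1-w^{-1/2}$.*

c) *If $w\le1$, then*
$$\tfrac14(w^{-p/2}-w)\le G(w)\le h(w)\le w^{-p/2}\le(1+4|\varphi'(w)|)^q .$$

d) *If $\varphi'(w)\le-1$, then $G(w)=\Theta(|\varphi'(w)|^q)$.*

*Proof.* The function $h$ is a convex combination of $\sqrt w$, $1$ and $w^{-p/2}$. The first weight is at least $1/2$ and the last is at least $1/4$. This gives a), b) and the first three inequalities of c).

Dividing the first inequality of c) by $w$ gives $w^{-(p+2)/2}\le1+4|\varphi'(w)|$. This proves the last inequality of c), and hence the upper bound in d). Under the hypothesis of d), it also gives $w\ge(5|\varphi'(w)|)^{q-1}$. The lower bound follows from $G(w)=w|\varphi'(w)|$. □

### 3.2. The example and its barrier function

Let $\kappa=\lfloor 8(1-\theta)/\theta^2\rfloor+1$. In particular, $\kappa=1$ for $\theta\ge0.9$. Consider the matrices of order $2\kappa+4$

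$$Z(r,\zeta,z)=\operatorname{diag}\left(rE_{2\kappa},\ \begin{pmatrix}\zeta+K&\sqrt\kappa\,r+H\\ \sqrt\kappa\,r+H&\zeta-K\end{pmatrix},\ \begin{pmatrix}1&\zeta\\ \zeta&z\end{pmatrix}\right).$$

They consist of $\kappa+2$ blocks of order two. The determinants of these blocks are $r^2$, repeated $\kappa$ times, and

$$x=\zeta^2-K^2-(\sqrt\kappa\,r+H)^2,\qquad w=z-\zeta^2 .$$

Given a large number $\zeta_0$, put $r_0=\sqrt R$, $z_0=\zeta_0^2+R$ and

$$H=\frac{\zeta_0}{\sqrt2}-\frac{(\kappa+1)r_0}{\sqrt\kappa},\qquad K^2=\zeta_0^2-R-(\sqrt\kappa\,r_0+H)^2 . \tag{5}$$

Here $K^2=\zeta_0^2/2+O(\zeta_0)$ is positive. Every block of $Z_0=Z(r_0,\zeta_0,z_0)$ is positive definite with determinant $R$.

Let a star denote the blockwise adjugate, so that $Y^*=(\operatorname{tr}Y)E-Y$ on each block. Let $\mathcal L_0$ be the three-dimensional space of differences of the matrices $Z(r,\zeta,z)$. Put $X^0=Z_0/\sqrt R$ and $S^0=Z_0^*/\sqrt R$, and define

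$$\mathcal P:\qquad \min\{S^0\bullet X:\ X\in X^0+\mathcal L_0,\ X\succeq0\}.$$

The dual slack ranges over $S^0+\mathcal L_0^\perp$, and $X^0S^0=E$.

Our example is $\mathcal P\oplus\mathcal Q_m$, of order $n=2m+2\kappa+4$. We study its first inner loop, in which $\mu=1/R$. The next lemma reduces this loop to a scalar recursion. It uses the standard algebra of the second-order cone [10], written for matrices of order two.

**Lemma 3.2.** *The iterates of the first inner loop have the form*

$$X=\operatorname{diag}(\sqrt\mu\,Z,\ E),\qquad S=\operatorname{diag}(\sqrt\mu\,Z^*,\ \mu uE),$$

*and initially $u=r^2=x=w=R$. At an iterate, put*

$$\dot r=\frac{G(r^2)}{2r},\qquad \dot\zeta=\frac{G(x)}{2\zeta}+\frac{\sqrt\kappa\,r+H}{\zeta}\sqrt\kappa\,\dot r,\qquad a=\dot\zeta^2 . \tag{6}$$

*A step of length $s$ leads to*

$$\begin{aligned}&u(s)=u+sG(u),\qquad r(s)=r+s\dot r,\qquad \zeta(s)=\zeta+s\dot\zeta,\\ &x(s)=x+sG(x)+s^2(a-\kappa\dot r^2),\qquad w(s)=w+sG(w)-s^2a.\end{aligned} \tag{7}$$

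*Proof.* For $\Delta Z\in\mathcal L_0$, the product $\Delta Z\bullet\Delta Z^*$ is twice the sum of the determinants of the blocks. Hence

$$\Delta Z\bullet\Delta Z^*=2\big[\kappa\Delta r^2+(\Delta\zeta^2-\kappa\Delta r^2)-\Delta\zeta^2\big]=0 .$$

The bilinear form $Y_1\bullet Y_2^*$ is symmetric, so polarization gives $\mathcal L_0^*\subseteq\mathcal L_0^\perp$. We may therefore seek the direction for $\mathcal P$ in the form $\sqrt\mu(\Delta Z,\Delta Z^*)$.

On a block $Y$ with determinant $v^2$, we have $YY^*=v^2E$, $V=vE$ and $P=Y/v$. Multiplying the identity $\Delta Y\,Y^*+Y\Delta Y^*=(Y^*\bullet\Delta Y)E$ on the right by $Y/v^2$ gives

$$\Delta Y+P\Delta Y^*P=(Y^*\bullet\Delta Y)\,Y/v^2 .$$

Thus (2) reduces to one equation per block:

$$Y^*\bullet\Delta Y=-v\psi'(v)=2(p+2)G(v^2).$$

The left side is the derivative of $\det Y$ in the direction $\Delta Y$. Per unit of length, these equations are solved by (6) together with $\dot z=G(w)+2\zeta\dot\zeta$. By uniqueness, this is the search direction. Expanding the determinants and using (4) gives (7). □

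A step stays strictly feasible up to the first zero of $u(s)$, $r(s)$, $x(s)$ or $w(s)$. At every iterate $|\sqrt\kappa\,r+H|<\zeta$, so

$$x\le\zeta^2,\qquad \dot\zeta=\frac{G(x)}{2\zeta}+O(|\dot r|). \tag{8}$$

Along a step, $\Psi=2(p+2)F(s)$, where

$$F(s)=\Phi(s)+\varphi(x(s))+\varphi(w(s)),\qquad \Phi(s)=m\varphi(u(s))+\kappa\varphi(r(s)^2).$$

Primes on $F$, $\Phi$, $x$ and $w$ denote derivatives in $s$. The subscript $+$ denotes values at the end of a step, and a numerical subscript counts steps.

**Lemma 3.3.** *The function $F$ is convex. At the end of an exact line search,*

$$\varphi'(w_+)\,w'=-\Phi'-\varphi'(x_+)\,x', \tag{9}$$

$$(w')^2=G(w)^2+4a(w-w_+). \tag{10}$$

*Proof.* Write $\varphi(\xi)=\xi+\chi(\sqrt\xi)$. By (1), $\chi$ is convex and decreasing. By (7), the sum $mu+\kappa r^2+x+w$ is affine in $s$. The functions $\sqrt u$, $r$, $\sqrt x$ and $\sqrt w$ are concave in $s$, since $\sqrt{\det}$ is concave on positive definite matrices of order two. Hence $F$ is convex.

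Equation (9) says that $F'=0$. Equation (10) follows by squaring $w'=G(w)-2sa$. □

## 4. Algorithm Analysis for Direct Sums

The summand $\mathcal Q_m$ dominates $\Psi$, so the first line search drives $\mathcal P$ very close to its boundary. In the second step, the term $t^{-p}$ throws $\mathcal P$ to a point where its duality gap is of order $n^q\mu$. The iterates then return along the parabola $z=\zeta^2$, whose curvature forces short steps.

### 4.1. The first step sizes

Let $\lambda_0$ be the positive root of $1-\lambda-\kappa\lambda^2/8$. The choice of $\kappa$ gives $\lambda_0<\theta$, so $\bar u:=R(1-\lambda_0)>1$.

**Lemma 4.1.** *The values $u_1,r_1,x_1,w_1$ after the first exact line search do not depend on $\zeta_0$. For large $m$,*

$$\bar u\le u_1\le r_1^2\le R,\qquad x_1=w_1<1,\qquad \zeta_1=\zeta_0+O(1).$$

*The number $W:=G(w_1)$ satisfies $W=\Theta(m^q)$ and $W\le(m+\kappa)/2$.*

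*Proof.* At the start, $G(x)=G(R)=2r_0\dot r$. Equations (5) and (6) then give $\dot\zeta=\sqrt{\kappa/2}\;\dot r$. With $\lambda=s\varphi'(R)$, the formulas (7) become

$$u=R(1-\lambda),\qquad r=\sqrt R\,(1-\lambda/2),\qquad x=w=R(1-\lambda-\kappa\lambda^2/8).$$

These expressions do not involve $\zeta_0$, and the feasible interval is $0\le\lambda<\lambda_0$. This proves the claims about $u_1$, $r_1$ and $\zeta_1$. The condition $F'=0$ reads

$$-2(1+\kappa\lambda/4)\,\varphi'(w_1)=m\varphi'(u_1)+\kappa(1-\lambda/2)\,\varphi'(r_1^2).$$

The right side lies between $m(1-\bar u^{-1/2})$ and $m+\kappa$. Hence $w_1<1$, $|\varphi'(w_1)|=\Theta(m)$, and $W\le|\varphi'(w_1)|\le(m+\kappa)/2$. Lemma 3.1 d) gives $W=\Theta(m^q)$. □

Since $W$ does not depend on $\zeta_0$, we may complete the definition of $\mathcal P$ by setting

$$\zeta_0=\tfrac12\sqrt{\sigma W}.$$

The constant $\sigma$ will be $4$ in Theorem 4.3 and $1/20$ in Theorem 4.4. Since $q\ge1/2$, we have $W\to\infty$ uniformly in $p$.

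In the second step $\dot r=O(1)$, so (8) gives $\dot\zeta=\sqrt{W/\sigma}+O(1)$. For bounded $s$ we obtain

$$x(s)=W\Big(s+\frac{s^2}\sigma+o(1)\Big),\qquad w(s)=W\Big(s-\frac{s^2}\sigma+o(1)\Big),\qquad \zeta(s)^2=\Theta(W). \tag{11}$$

The corresponding expansions hold for $x'$ and $w'$. Every feasible length of the second step is at most $\sigma+o(1)$.

### 4.2. The number of inner iterations

Put $T=1/40$.

**Lemma 4.2.** *Let $M\ge W$. Suppose that an iterate satisfies*

$$x=\Theta(W),\qquad \zeta^2=O(W),\qquad w=O(1),\qquad w^{-p/2}=O\big((M/W)^q\big).$$

*Follow the polygonal path of exact line search from this iterate until time $T$ has elapsed or the inner loop stops. Suppose that $\dot r=O(1)$ and $\Phi'=O(M)$ on this path. Then:*

a) *On the path, $x=\Theta(W)$, $a=\Theta(W)$ and $\varphi'(x)x'=O(W)$.*

b) *Every step starts with $G(w)\le\Gamma$, for some $\Gamma=\Theta\big(\sqrt p\,(MW^{-\nu})^q\big)$.*

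c) *If time $T$ is reached, the path has $\Omega(W/\Gamma)$ steps.*

*Proof.* a) By (7), $x(s)\ge(1-s)x-O(s^2)$. The lengths sum to at most $T$, so $x=\Omega(W)$ on the whole path. Hence $-x\le G(x)\le-x/2$.

As long as $\zeta$ does not exceed its initial value, (8) gives $\dot\zeta\le-\Omega(\sqrt W)$. By induction, $\zeta$ decreases along the path. Now (8) gives $x=O(W)$ and $|\dot\zeta|\le\zeta/2+O(1)$. Thus $a=\Theta(W)$ and $x'=O(W)$. Finally, $0<\varphi'(x)<1$.

b) By a) and (9), $\varphi'(w_+)w'=O(M)$ at the end of every completed step. Put $\omega=W^{-1/(p+1)}$, so that $\omega^{-p/2}=W^\nu$ and $W\omega=W^{2\nu}$.

Suppose first that $w_+<w$ and $w_+\le(1-1/p)\omega$.

- If $w\le\omega$, then (10) and Lemma 3.1 c) give $|w'|\ge G(w)\ge(W^\nu-1)/4$.
- If $w>\omega$, then (10) gives $(w')^2\ge4a\omega/p$.

In both cases $|w'|=\Omega(W^\nu/\sqrt p)$. Hence $|\varphi'(w_+)|=O(\sqrt p\,MW^{-\nu})$, and Lemma 3.1 c) gives

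$$w_+^{-p/2}=O\big(\sqrt p\,(MW^{-\nu})^q\big).$$

In every other case, $w_+^{-p/2}\le\max\{w^{-p/2},\,2W^\nu\}$, because $(1-1/p)^{-p/2}\le2$. Moreover,

$$W^\nu=(W^{1-\nu})^q\le(MW^{-\nu})^q .$$

By induction, $w^{-p/2}\le\Gamma$ at every iterate of the path, if the constant in $\Gamma$ is large enough. Since $G(w)\le w^{-p/2}$ for all $w>0$, this proves b).

c) Let $s_1,\dots,s_N$ be the lengths, with the last one truncated so that their sum is $T$. The final value of $w$ is positive. Summing the last formula of (7) therefore gives

$$\Omega(W)\sum_k s_k^2\le O(1)+T\Gamma .$$

Since $\sum_k s_k^2\ge T^2/N$, we obtain $N=\Omega(W/\Gamma)$. □

**Theorem 4.3.** *Fix $p\ge2$ and $\theta\in(0,1)$, and take $\sigma=4$. There is a constant $c>0$ such that the following holds for large $m$ and $1\le\tau\le cn^q$. On $\mathcal P\oplus\mathcal Q_m$, Algorithm 1 with exact line search performs*

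$$\Theta\big(n^{p/(2p+2)}\big)$$

*inner iterations in its first update.*

*Proof.* We follow the first three steps without regard to the stopping test, and justify this at the end.

*The variable $r$.* By (6),

$$r(s)=\Big(1-\frac s2\Big)r+\frac s2\cdot\frac{h(r^2)}r .$$

For $r\ge1/2$, Lemma 3.1 gives $1/2\le h(r^2)/r\le2^{p+1}$. All lengths considered below are at most $2$. Hence $r$ stays in $[1/2,\max\{\sqrt R,2^{p+1}\}]$. It follows that $\dot r=O(1)$, and that $r$ contributes $O(1)$ to $\Phi'$.

*The second step.* We have $u(s)=1$ at $s^*=(u_1-1)/|G(u_1)|$. Since $u_1-\sqrt{u_1}\le|G(u_1)|\le u_1$, we have $|G(u_1)|=\Theta(1)$ and

$$0<1-1/\bar u\le s^*\le1+\bar u^{-1/2}<2 .$$

On an interval of small fixed radius about $s^*$, the step is feasible, and (11) gives $x(s),w(s)=\Theta(W)$. On this interval,

$$F'(s)=m\varphi'(u(s))\,G(u_1)+O(W).$$

We have $\varphi'(1)=0<\varphi''(1)$ and $W=o(m)$. So $F'$ changes sign within distance $O(W/m)$ of $s^*$. As $F$ is convex, the line search gives

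$$u_2=1+O(W/m),\qquad x_2,\ w_2,\ \zeta_2^2=\Theta(W). \tag{12}$$

*The third step.* By (8) and (12), $\dot\zeta=-\Theta(\sqrt W)$. Hence $a=\Theta(W)$ and

$$w(s)=(1-s)w_2+s\,O(\sqrt W)-s^2a .$$

All feasible lengths therefore satisfy $s\le1-c_1$ for some constant $c_1>0$. On the feasible interval,

$$x(s)=\Theta(W),\qquad w'=-\Theta(W),\qquad u(s)=1+O(W/m).$$

Consequently $\varphi'(x(s))=1-o(1)$ and $\Phi'=O(W^2/m+1)=o(W)$. Also,

$$x'+w'=G(x_2)+G(w_2)+O(1)=-(x_2+w_2)+o(W).$$

Substituting $\varphi'(w_3)=1-h(w_3)/w_3$ into (9) gives

$$\frac{h(w_3)}{w_3}\,|w'|=x_2+w_2+o(W).$$

So $h(w_3)/w_3=\Theta(1)$. The function $h(w)/w$ decreases from $\infty$ to $0$, and therefore $w_3=\Theta(1)$.

*The remaining steps.* Near $u=1$ we have $|u(s)-1|\le(1+O(s))|u-1|$. Thus $u=1+O(W/m)$ and $\Phi'=O(W)$ during the next $T$ units of time. Lemma 4.2 applies from the third iterate, with $M=W$ and $\Gamma=\Theta(W^\nu)$.

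On the path of that lemma, $\Psi\ge\psi(\sqrt x)=\Omega(W)$. This exceeds $\tau$ if $c$ is small. Since $\Psi$ decreases, it also exceeded $\tau$ at the earlier iterates. The inner loop is finite by (3), so time $T$ is reached. Lemma 4.2 c) gives $\Omega(W^{1-\nu})$ steps.

Conversely, (12) gives $\Psi=O(W)$ after the second step. By Lemma 2.1 d), only $O(W^{1-\nu})$ steps remain. Finally, $W^{1-\nu}=\Theta(n^{q(1-\nu)})=\Theta(n^\nu)$. □

The next theorem covers the threshold $\tau=n$ used in the experiments of [1]. It also allows $p$ to grow with $n$.

**Theorem 4.4.** *Fix $\theta\in[0.99,1)$, so that $\mathcal P$ has order six, and take $\sigma=1/20$. Let $m$ be large, $p\ge2$ and $1\le\tau\le n$. On $\mathcal P\oplus\mathcal Q_m$, the number $N$ of inner iterations in the first update of Algorithm 1 with exact line search satisfies*

a) *$N=\Omega\big(p^{-1/2}n^{q^2\nu}\big)$, uniformly in $p$;*

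b) *$N=\Omega\big(n^{q\nu}\big)$, for fixed $p$.*

*Proof.* Here $\kappa=1$, $\lambda_0=\sqrt{24}-4$ and $R\ge100$. Hence $\bar u\ge10$.

While $u$ and $r^2$ exceed $1$, a step of length $s$ multiplies each of them by a factor in $[1-s,1]$. So both stay in $[9,R]$ for $1/10$ units of time after the first step. On this range, $2/3\le\varphi'<1$ and $-R\le G\le-6$. During that time we therefore have

$$4m\le-\Phi'=O(m),\qquad \dot r=O(1),\qquad \Psi\ge2m\psi(3)\ge32m>n . \tag{13}$$

Since $\sigma+T<1/10$, these estimates cover the second step and the $T$ units of time after it. In particular, the inner loop does not stop during this period.

a) In the second step, (11) gives $0<x'\le(3+o(1))W$, and (7) gives $w'\le W$. By (9), (13) and $W\le(m+1)/2$,

$$\varphi'(w_2)\,w'\ge4m-(3+o(1))W>W .$$

Since $\varphi'<1$ and $w'\le W$, both factors on the left are negative. Hence $w_2<1$, and (10) gives $|w'|=(1+o(1))W$.

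The length of this step is $(W+|w'|)/(2a)=\sigma+o(1)$. By (11), $x_2$ and $\zeta_2^2$ are $\Theta(W)$. Equation (9) now gives $|\varphi'(w_2)|=\Theta(m/W)$. By Lemma 3.1 c), $w_2^{-p/2}=O((m/W)^q)$.

Lemma 4.2 therefore applies from the second iterate with $M=m$. Since $W=\Theta(m^q)$,

$$N=\Omega\big(p^{-1/2}\,W^{1+q\nu}m^{-q}\big)=\Omega\big(p^{-1/2}W^{q\nu}\big)=\Omega\big(p^{-1/2}n^{q^2\nu}\big).$$

b) For fixed $p$ we have $W=o(m)$ and $\Gamma=\Theta(W^{1-q\nu})$. Consider a completed step on the same path. By (9), (13) and Lemma 4.2 a), the product $\varphi'(w_+)w'$ is positive and of order $m$. Since $\varphi'<1$ and $w'\le\Gamma=o(m)$, both factors are negative. Thus $w<1$ at every iterate of the path.

By (10), $|w'|$ differs from $G(w)$ by at most $2\sqrt a=O(m^{q/2})=o(m^\nu)$. In particular $|w'|=o(m)$, so $\varphi'(w_+)\le-1$. Put

$$\gamma=\frac{G(w)}{m^\nu},\qquad \gamma_+=\frac{G(w_+)}{m^\nu},\qquad \beta=\frac{|w'|}{m^\nu}.$$

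Lemma 3.1 d) and the identity $q(1-\nu)=\nu$ give

$$\gamma_+=\Theta(\beta^{-q}),\qquad |\beta-\gamma|=o(1).$$

There are three cases.

- If $\gamma\ge1$, then $\beta=\Theta(\gamma)$, so $\gamma_+=\Theta(\gamma^{-q})$.
- If $\gamma<1$ and $w_+\le w$, then (10) gives $\gamma\le\beta\le2$. Hence $\gamma_+=\Omega(1)$ and $\gamma_+=O(\gamma^{-q})$.
- If $\gamma<1$ and $w_+>w$, then again $\gamma_+=\Omega(1)$. Also $\varphi'(w)\le\varphi'(w_+)\le-1$, so Lemma 3.1 d) gives $\gamma_+=O(\gamma)=O(1)$.

In every case,

$$|\log\gamma_+|\le q\,|\log\gamma|+O(1).$$

At the second iterate, $|\varphi'(w_2)|=\Theta(m/W)$ gives $|\log\gamma|=O(\log n)$. Hence, after $O(\log\log n)$ steps, $\gamma=\Theta(1)$ on the rest of the path.

A feasible length satisfies $s^2a\le sG(w)+1$, and so $s\le G(w)/a+a^{-1/2}$. The first $O(\log\log n)$ steps therefore take time $O(W^{-q\nu}\log\log n)=o(1)$. Each later step has length $O(m^\nu/W)$. Since time $T$ is reached,

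$$N=\Omega(Wm^{-\nu})=\Omega(n^{q-\nu})=\Omega(n^{q\nu}).\qquad\square$$

**Corollary 4.5.** *Fix $\theta\in[0.99,1)$. Let $n$ be large and even, $p=\lceil\log n\rceil$ and $1\le\tau\le n$. Over direct sums of total order $n$ with summands of order at most six, the worst-case number of exact line searches in one update is*

$$\Omega\big(\sqrt{n/\log n}\,\big)\qquad\text{and}\qquad O\big(\sqrt n\,\log^2n\big).$$

*Proof.* We have $2q^2\nu=(1+1/p)^{-1}(1+2/p)^{-2}\ge1-5/p$ and $n^{1/p}\le e$. Apply Theorem 4.4 a) and (3). □

### 4.3. Comparison with a constant step size

We now show that the same search direction is fast on these instances when the step is chosen differently. The proof applies a wide-neighborhood argument to each summand. The estimate of the smallest eigenvalue through a symmetric part is standard; see [11].

**Theorem 4.6.** *Let $p\ge2$ and $1\le\tau\le n$. Consider a direct sum of problems of order at most $d$, started at $X=S=E$. There is $c>0$, depending only on $\theta$, such that steps of constant length $s=c/(pd)$ are always strictly feasible. With these steps, every update takes*

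$$O\big(pd\log(2pn/\tau)\big)$$

*inner iterations.*

*Proof.* Let $V_j$, $\delta_j$ and $\Psi_j$ refer to the $j$th summand. Put $t_j=\operatorname{tr}V_j^2$, $t=n^{-1}\operatorname{tr}V^2$ and $\Lambda=9R$. We show that

$$\lambda_{\min}(V^2)\ge1-1/p,\qquad t\le\Lambda,\qquad t_j\le81\Lambda d\,t \tag{14}$$

hold throughout. They hold at the start.

An update is made only when $\Psi\le n$, and then $t\le9/4$ by Lemma 2.1 a). The update multiplies $V^2$ by $R$, so it preserves (14).

Now consider an inner iteration. For $w\ge1-1/p$, Lemma 3.1 gives $1/3\le h(w)\le3\sqrt w$ and $|G(w)|\le5w$. For small $c$, it follows that

$$2\alpha\delta_j=s\|G(V_j^2)V_j^{-1}\|\le5s\sqrt{t_j}\le45\Lambda s\sqrt d\le\frac1{2p}. \tag{15}$$

Hence $\lambda_{\min}(V_j)-2\alpha\delta_j\ge1-3/(2p)$. On $[1-3/(2p),\infty)$ we have $\psi''=O(p^2)$, so $\alpha\psi''\le1$ for small $c$. By Lemma 2.1 a) and c), applied to each summand, the step is strictly feasible and

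$$\Psi_j^+\le\Psi_j-\alpha\delta_j^2\le(1-s/2)\Psi_j . \tag{16}$$

The scaled directions are orthogonal within each summand, so $t_j^+=(1-s)t_j+s\operatorname{tr}h(V_j^2)$. The bounds on $h$ and the Cauchy–Schwarz inequality give

$$(1-s)t+s/3\le t^+\le(1-s)t+3s\sqrt t\le\Lambda,$$

$$t_j^+\le(1-s)t_j+3s\sqrt{d\,t_j}\le(1-s)t_j+27\Lambda d\,s\le81\Lambda d\,t^+ .$$

It remains to check the first inequality of (14). In the $j$th summand, put

$$U=V_j-\tfrac\alpha2\psi'(V_j),\qquad Q=\tfrac\alpha2(D_X-D_S).$$

The new matrix $V_j^2$ is similar to $(U+Q)(U-Q)$. The eigenvalues of this product are real, so they are at least the smallest eigenvalue of its symmetric part $U^2-Q^2$. We have $U^2\succeq V_j^2+sG(V_j^2)$. By (15), $\|Q\|^2=\alpha^2\delta_j^2\le s/16$ for small $c$.

It therefore suffices to show that $w+sG(w)-s/16\ge1-1/p$ whenever $w\ge1-1/p$.

- If $w\le1-1/(2p)$, then Lemma 3.1 c) gives $G(w)\ge(e^{1/4}-1)/4>1/16$.
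- Otherwise, $w+sG(w)\ge(1-s)w\ge1-1/(2p)-s$, which suffices when $s\le1/(4p)$.

This proves (14). The iteration bound follows from (16) and Lemma 2.1 b). □

**Example 4.7.** Take $p=2$, as in the experiments of [1], and $\theta=0.99$. The table lists the proved numbers of inner iterations in the first update. The two columns use the problems of Theorems 4.3 and 4.4, respectively.

| Problem and step size | $\tau=1$ | $\tau=$ order of the problem |
|---|---|---|
| $\mathcal P$ alone, exact line search | $O(1)$ | $O(1)$ |
| $\mathcal Q_m$ alone, exact line search | $1$ | $1$ |
| $\mathcal P\oplus\mathcal Q_m$, exact line search | $\Theta(n^{1/3})$ | $\Omega(n^{1/6})$ |
| $\mathcal P\oplus\mathcal Q_m$, constant step | $O(\log n)$ | $O(1)$ |

## 5. Conclusion

With the kernel (1) and exact line search, two independent problems can each need a bounded number of iterations per update, while their direct sum needs polynomially many. No analysis that covers exact line search, as that of [1] does, can therefore give a bound independent of $n$ on direct sums. For $p=\lceil\log n\rceil$ and $\theta\ge0.99$, such an analysis can improve the bound (3) only by logarithmic factors. A constant step size avoids this loss.

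Two questions remain open. For fixed $p$ and $\tau=1$, we have placed the worst-case exponent on direct sums of bounded order between $\frac12-\frac1{2p+2}$ and $\frac12+\frac1{2p+2}$, but have not determined it. Also, our lower bounds concern one update, and we have not shown that the same cost can recur in every update.
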